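# Shortest Triangle Escape Path with Infinitely Many Corners: Chattering in Forest and Worm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve Bellman's lost-in-a-forest problem exactly for every triangle with two angles between $31.5^\circ$ and $32^\circ$. The shortest escape path is unique up to congruence. Unless the angles satisfy one explicit equation, this path has infinitely many corners, line segments and circular arcs. The $32^\circ$–$32^\circ$–$116^\circ$ triangle is an example. Hence no finite catalogue of segment-and-arc paths solves the forest problem, even for isosceles triangles. The cause is a chattering effect of Fuller type, which appears when two sides of the triangle touch curved parts of the path at once. We construct the path and a matching dual convex body from one recursion, and prove optimality among all rectifiable paths. As a corollary, we obtain the smallest covers of these shapes for Moser's worm problem and their unique critical worms.

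**Classification**

Metric Geometry (math.MG); Optimization and Control (math.OC)

52A40 (Inequalities and Extremum Problems); 49K30 (Optimal Solutions in Restricted Classes); 49Q10 (Optimization of Shapes)

## 1 Introduction

Bellman's problem [1, 6] asks for the shortest path that is sure to leave a forest of known shape when the initial position and heading are unknown. For a convex forest, this is the shortest path that cannot be placed in the interior. Moser's worm problem asks for small regions that contain a copy of every unit arc. A convex forest becomes such a region when its shortest escape path is scaled to length one.

Few forests have been solved. For the strip, the answer is Zalgaller's caliper [18], made of four segments and two circular arcs. For the equilateral triangle it is Besicovitch's three-segment zigzag [2, 4], and zigzags remain optimal for isosceles triangles with base angle between $45^\circ$ and $60^\circ$ (see [12, 15]). Gibbs [8] explored the isosceles family numerically. Temerev and Doria [15] proved that his seven-piece "tunnel" is optimal at base angle $36^\circ$. Their numerical continuation treats base angles from about $27.6^\circ$ to $42.3^\circ$ as one regime. On the worm side, Wichiramala and Panraksa [17] proved that Wetzel's $30^\circ$–$60^\circ$–$90^\circ$ triangle is a cover, without determining an extremal arc.

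General methods approximate the optimum [3, 5]. Our starting point is the paper of Deng [5], who expressed escape from an arbitrary triangle as a three-term support function inequality, proved convergence of polygonal approximations, and computed paths on a grid of angles. These results do not say what the limit path looks like. All the exact solutions above have finitely many pieces, and Gibbs [9] argued that every convex polygon has an optimal path assembled from segments and circular arcs. One might therefore expect a solution for triangles to be a finite list of path types, each with finitely many parameters.

This paper shows that no such list exists. We determine the unique shortest escape path for a two-parameter family of triangles. On an open dense part of the family it has infinitely many corners (Theorem 1). For isosceles triangles this happens at every base angle in $[31.5^\circ,32^\circ]$ except one, near $31.757^\circ$. The corner angles shrink by a factor of about nine at each step, so they quickly fall below the resolution of a numerical grid.

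Infinitely many switches next to a singular arc are known in optimal control as Fuller's phenomenon [7, 19]. Hales and Vajjha [10] met Fuller systems in another planar convex problem. We use three ideas from earlier work on forests and worms:

- Integrating the escape inequalities against a measure is the calibration method of Temerev and Doria [15]. Duality for the strip goes back to Klötzler and Pickenhain [11].
- The reduction to simple polygonal arcs is due to Wetzel and Wichiramala [16].
- The three alternating contacts with parallel support lines are the $\Lambda$-property [4, 13].

We prove the versions that we need. The numerical inequalities below use only elementary bounds on sines and cosines.

## 2 Derivation and proof of formulas

### 2.1 Proof of concept

Let $T$ be the triangle with altitude $1$ over its base and with base angles

$$31.5^\circ\le\beta\le\alpha\le32^\circ. \tag{1}$$

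An *escape path* is a rectifiable path $\gamma$ such that no congruent copy of $\gamma$ lies in the interior of $T$. Its length is written $|\gamma|$. Congruences include reflections, as in the worm problem. When $\alpha=\beta$, forbidding reflections gives the same escape paths.

Write $n(\theta)=(\cos\theta,\sin\theta)$ and define

$$\varepsilon=\frac{\sin\alpha}{\sin(\alpha+\beta)},\quad \varepsilon'=\frac{\sin\beta}{\sin(\alpha+\beta)},\quad \kappa=1-\varepsilon,\quad R=\frac1{1+\varepsilon},\quad 2\cot\varphi=\cot\alpha+\cot\beta .$$

Then $\beta\le\varphi\le\alpha$, $\;0.586\le\varepsilon\le0.593$, $\;0.583\le\varepsilon'\le\varepsilon$, and

$$\varepsilon\, n(\theta-\beta)+\varepsilon' n(\theta+\alpha)=n(\theta),\qquad \varepsilon\sin\beta=\varepsilon'\sin\alpha=\tfrac12\tan\varphi. \tag{2}$$

Let $h(\theta)=\max_{x\in\gamma}x\cdot n(\theta)$ be the support function. Deng's criterion [5, Theorem 4], applied to $T$ and its mirror image, says that $\gamma$ escapes if and only if

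$$F_h^\pm(\theta):=h(\theta)+\varepsilon h(\theta+\pi\mp\beta)+\varepsilon' h(\theta+\pi\pm\alpha)\ge1\quad\text{for all }\theta\text{ and both signs.} \tag{3}$$

Indeed, the three support lines in Eq (3) bound a copy of $T$ scaled by $F_h^\pm(\theta)$.

We write $\mathcal Lf=f''+f$ in the sense of distributions, and call the solutions $v\cdot n(\theta)$ of $\mathcal Lf=0$ *sinusoids*. By Eq (2), $F^\pm$ vanishes on sinusoids.

We use the following classical facts; see [14] for background.

- A continuous $2\pi$-periodic function $h$ is the support function of a compact convex set $K$ exactly when $S_K=\mathcal Lh$ is a nonnegative measure.
- The measure $S_K$ is boundary length, indexed by the outer normal. Atoms are segments, a constant density $r$ is a circular arc of radius $r$, and a gap in the support is a corner.
- Mixed area is symmetric: $\int h_K\,dS_M=\int h_M\,dS_K$.
- A closed curve is at least as long as the perimeter of its convex hull. If equality holds and the hull has interior points, the curve runs once around the boundary.

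Here is the idea of the construction. For a path with a vertical axis of symmetry, the first two terms of $F_h^+(\beta/2+u)$ are

$$h(\beta/2+u)+\varepsilon h(\beta/2-u).$$

In the range (1), the optimal path is curved near the normal $\beta/2$, so the normals on the two sides of $\beta/2$ are coupled. A segment on one side creates slack on the other side, where a corner then shortens the path. That corner comes with new segments, which act back on the first side at a smaller scale. The process never stops.

**Theorem 1 (Shortest escape path).** *Under (1), $T$ has exactly one shortest escape path $\Gamma$, up to congruence and parametrization. It is the symmetric convex arc constructed in Section 2.3, and its length is the number $L$ in Eq (13). If*

$$4\cos\tfrac\beta2\,\cos\left(2\varphi+\tfrac\beta2\right)=(1+\varepsilon)\cos2\varphi, \tag{4}$$

*then $\Gamma$ has seven pieces. Otherwise:*

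1. *$\Gamma$ has infinitely many corners, infinitely many segments, and infinitely many circular arcs of each of the radii $1$ and $1/\varepsilon$.*
2. *These pieces accumulate at the four ends of two circular arcs of radius $R$.*
3. *The corners form mirror pairs, and the ratio of the exterior angles of successive pairs tends to the number $q\in(0.107,0.114)$ of Lemma 3.*

Eq (4) is analytic in the angles and fails at $\alpha=\beta=32^\circ$ (see Section 3). So the infinite case holds on an open dense subset of (1).

### 2.2 Derivation of formula for switching angles

Put

$$\ell(u)=c_1\cos u-c_2\sin u,\qquad c_1=\frac{\cos(\beta/2)}{1+\varepsilon}\in[0.603,0.607],\qquad c_2=\frac{\sin(\beta/2)}{1-\varepsilon}\in[0.655,0.678].$$

Then $\ell(u)+\varepsilon\ell(-u)=\cos(\beta/2+u)$. Define $U_+$ and $U_-\in(0,\pi/2)$ by

$$U_+=\frac\pi2-2\varphi-\frac\beta2,\qquad \int_{-U_-}^{U_+}\ell(u)\,du=\frac12\cos2\varphi. \tag{5}$$

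We call $[-U_-,U_+]$ the *window*, and set

$$\theta_\pm=\beta/2\pm U_\pm,\qquad U=\max(U_+,U_-),\qquad d=|U_+-U_-|.$$

**Lemma 2 (Size of the window).** *The number $U_-$ exists and is unique. We have $U_+\in[10^\circ,11.25^\circ]$, $U_-\in[10.4^\circ,10.85^\circ]$ and $d<0.015$. Moreover, $d=0$ if and only if Eq (4) holds.*

*Proof.* The range of $U_+$ follows from (1). It gives

$$0.019\le 2\ell(U_+)-\sin2\varphi\le0.078. \tag{6}$$

The equation for $U_-$ reads

$$c_1\sin U_-+c_2(1-\cos U_-)=\tfrac12\cos2\varphi-c_1\sin U_++c_2(1-\cos U_+).$$

With $c_1,c_2$ held fixed, the right side increases in $\varphi$ and in $\beta$, by Eq (6). Evaluating it at $\varphi=\beta=31.5^\circ$ and at $\varphi=\beta=32^\circ$ shows that it lies in $[0.121,0.125]$. The left side increases in $U_-$, is below $0.121$ at $10.4^\circ$, and is above $0.125$ at $10.85^\circ$. Hence $d\le0.85^\circ<0.015$. Finally, $d=0$ means $4c_1\sin U_+=\cos2\varphi$, which is Eq (4). ∎

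If $d=0$, put $\tau=U$ and omit everything indexed by $n$ below. Suppose now that $d>0$. For a sequence $q_0,q_1,\ldots$ in $[1/10,1/8]$, define

$$w_0=2\sin\tfrac d2,\quad w_{n+1}=q_nw_n,\quad f_n=2\arcsin\tfrac{w_n}2,\quad x_n=1-\cos f_n=\tfrac12w_n^2,\quad t_n=\tan\tfrac{f_n}2,$$

$$G_n=\frac{x_n-\varepsilon^2x_{n+1}}{1-\varepsilon^2},\qquad p_n=\left(\frac{2(x_n+\varepsilon x_{n+1})}{1+\varepsilon}-G_n^2\right)^{1/2}.$$

Then $x_n<G_n<0.78w_n^2$ and $P_n:=p_n/w_n\in[0.79,0.80]$. Direct substitution gives

$$p_n^2+G_n^2=2\kappa G_n+2\varepsilon x_{n+1}=\frac{2x_n-2\kappa G_n}{\varepsilon}. \tag{7}$$

**Lemma 3 (Switching recursion).** *The ratios $q_n\in[1/10,1/8]$ can be chosen so that, for all $n\ge1$,*

$$\frac{\kappa G_{n-1}+2\varepsilon x_n}{p_{n-1}}=\frac{2x_n-\kappa G_n}{\varepsilon p_n}+\frac{(1+\varepsilon)^2}{\varepsilon}\,t_n. \tag{8}$$

*They converge to the unique solution $q\in[1/10,1/8]$ of*

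$$\frac{1+\varepsilon(2+\varepsilon)q^2}{q}=\frac{1+2\varepsilon+\varepsilon^2q^2}{\varepsilon}+\frac{(1+\varepsilon)^3}{\varepsilon}\sqrt{\frac{1+\varepsilon q^2}{1+\varepsilon}},$$

*and $0.107<q<0.114$.*

*Proof.* Multiplying Eq (8) by $2(1+\varepsilon)/w_n$ shows that it is equivalent to

$$q_{n-1}=\frac{1+\varepsilon(2+\varepsilon)q_{n-1}^2}{P_{n-1}Q_n},\qquad Q_n=\frac{1+2\varepsilon+\varepsilon^2q_n^2}{\varepsilon P_n}+\frac{(1+\varepsilon)^3}{\varepsilon\cos(f_n/2)}. \tag{9}$$

For any sequence in $[1/10,1/8]$, we have $Q_n\in[11.4,11.6]$, and the numerator of the first fraction lies in $[1,1.025]$. That fraction therefore lies in $(0.107,0.114)$. It depends continuously on finitely many of the $q_j$. So Eq (9) is a fixed-point equation for a continuous self-map of the compact convex set $[1/10,1/8]^{\mathbb N}$. The Schauder–Tychonoff theorem gives a solution.

Since $w_n\to0$, Eq (9) has the form $q_{n-1}=\Phi(q_{n-1},q_n)+o(1)$. Here $\Phi$ is obtained by replacing $P_j$ with $\sqrt{(1+\varepsilon q_j^2)/(1+\varepsilon)}$ and the cosine with $1$. On $[1/10,1/8]^2$, the function $\Phi$ takes values in $(0.107,0.114)$. The two partial derivatives of $\log\Phi$ are bounded in absolute value by $0.5$ and $0.1$. Thus $\Phi$ is $0.1$-Lipschitz for the maximum norm.

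It follows that $\Phi(q,q)=q$ has a unique solution, and that $\limsup|q_n-q|\le0.1\limsup|q_n-q|$. Hence $q_n\to q$. ∎

Fix such a sequence. For each $n\ge0$ we build a $C^1$ function $g_n$ on four consecutive intervals $C_{n+1},A_n,B_n,C_n$, starting from $g_n=g_n'=0$.

| Interval | $\mathcal Lg_n$ | $(g_n,g_n')$ at the right end |
|---|---|---|
| $C_{n+1}$, of length $f_{n+1}$ | $1$ | $(x_{n+1},\ \sin f_{n+1})$ |
| $A_n$ | $\kappa$ | $(G_n,\ p_n)$ |
| $B_n$ | $-\kappa/\varepsilon$ | $(x_n,\ -\sin f_n)$ |
| $C_n$, of length $f_n$ | $1$ | $(0,0)$ |

*Table 1: The function $g_n$.*

The interval $A_n$ ends when $g_n$ reaches $G_n$, and $B_n$ ends when $g_n$ falls to $x_n$. Both events occur, because $g_n''>0.4$ on $A_n$ and $g_n''<-0.68$ on $B_n$. The slopes in the table follow from Eq (7), since $g'^2+g^2-2cg$ is constant when $\mathcal Lg=c$. The same bounds give $|A_n|\le2f_n$ and $|B_n|\le3f_n$. The function $g_n$ is positive in the interior of

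$$J_n=C_{n+1}\cup A_n\cup B_n\cup C_n.$$

Place these intervals end to end on the positive axis, in the increasing order

$$\ldots,\ C_2,\ A_1,\ B_1,\ C_1,\ A_0,\ B_0,\ C_0=[U-d,U].$$

Since $f_{n+1}\le f_n/8$, their total length is less than $7d<U$. They accumulate at a point $\tau>0$.

Let $\sigma_n=(-1)^n\operatorname{sign}(U_+-U_-)$. For a set $X$ of positive numbers, "$X$ on side $\sigma$" means $\sigma X$. Define $g$ on the window by $g(\sigma_nv)=g_n(v)$ for $v\in J_n$, and $g=0$ elsewhere. Define also

$$\nu=R\ \text{ on }[-\tau,\tau],\qquad \nu=1\ \text{ on }-\sigma_nA_n,\qquad \nu=1/\varepsilon\ \text{ on }\sigma_nB_n,\qquad\nu=0\ \text{ elsewhere}. \tag{10}$$

The function $g$ is nonnegative, has a Lipschitz derivative, and satisfies $g=g'=0$ at both ends of the window. Table 1 gives

$$\mathcal Lg(u)=1-\nu(u)-\varepsilon\nu(-u)\quad\text{on the window}. \tag{11}$$

Multiply by $\ell$ and integrate. The term containing $g$ vanishes by parts, so Eq (5) gives

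$$\int\nu(u)\cos(\beta/2+u)\,du=\tfrac12\cos2\varphi. \tag{12}$$

Finally, put

$$L=2\sin2\varphi+2\int\nu=2\sin2\varphi+4R\tau+2\sum_{n\ge0}\left(|A_n|+\frac{|B_n|}\varepsilon\right). \tag{13}$$

Integrating Eq (11) gives $(1+\varepsilon)\int\nu=U_++U_--\int g$. Hence

$$\int\nu<\tfrac14,\qquad L<2.3. \tag{14}$$

### 2.3 Derivation of formula for escape path

Define a finite measure $\rho$ on the open window. It has density $R$ on $[-\tau,\tau]$. For each $n\ge0$ it has the following five parts on side $-\sigma_n$, and it has no other mass.

| Position | Part of $\rho$ | Piece of the path |
|---|---|---|
| left end of $A_n$ | atom $t_{n+1}$ | segment |
| $A_n$ | density $1$ | arc of radius $1$ |
| common end of $A_n$ and $B_n$ | atom $\kappa G_n/(\varepsilon p_n)$ | segment |
| $B_n$ | density $1/\varepsilon$ | arc of radius $1/\varepsilon$ |
| right end of $B_n$ | atom $t_n/\varepsilon$, omitted if $n=0$ | segment |

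*Table 2: The pieces between two corners. Positions are given before multiplication by $-\sigma_n$.*

Let $k$ solve $\mathcal Lk=\rho-R$ on the window, with $k=0$ on $[-\tau,\tau]$. For $|u|\le U-d$ put

$$s(u)=k(u)+\varepsilon k(-u).$$

This will be the slack in Eq (3). It satisfies $\mathcal Ls=\rho(u)+\varepsilon\rho(-u)-1$.

**Lemma 4 (Slack).** *We have $s\ge0$, and $s=0$ on the support of $\nu$. At $|u|=U-d$, the one-sided derivative of $s$ with respect to $|u|$ is nonnegative. At both ends of the window, $|k|\le0.003$ and $|k'|\le0.07$.*

*Proof.* We use $|u|$ as the variable on each side. Fix $n\ge1$ and write $B_n=[u_0,u_1]$, $C_n=[u_1,u_2]$, $A_{n-1}=[u_2,u_3]$. Consider the measures

$$\eta=t_n\delta_{u_1}-\mathbf 1_{C_n}+t_n\delta_{u_2},$$

$$\xi=\frac{G_n}{p_n}\delta_{u_0}+\mathbf 1_{B_n}+t_n\delta_{u_1},\qquad \zeta=t_n\delta_{u_2}+\mathbf 1_{A_{n-1}}-\frac{G_{n-1}}{p_{n-1}}\delta_{u_3}.$$

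By Table 2, $\mathcal Ls$ is the sum of the following blocks:

- for each $n\ge1$, the measure $\eta$ on side $\sigma_n$;
- for each $n\ge1$, the measure $\eta+(\kappa/\varepsilon)(\xi-\varepsilon\zeta)$ on side $-\sigma_n$;
- a positive measure on $-\sigma_0B_0$, with an initial atom $\kappa G_0/(\varepsilon p_0)$ and density $\kappa/\varepsilon$.

We claim that the blocks of the first two kinds annihilate sinusoids. For $\eta$, this is the identity $\int_{C_n}n(u)\,du=t_n\,(n(u_1)+n(u_2))$.

For $\xi-\varepsilon\zeta$, test with $z(u)=\cos(u-u_1)-\varepsilon\cos(u-u_2)$ and with $z'$, which together span the sinusoids. Comparing values and slopes at $u_1$ and $u_2$ gives

$$z=\varepsilon g_n+\kappa\ \text{ on }B_n,\qquad z=\kappa-g_{n-1}\ \text{ on }A_{n-1}.$$

Since $t_n\sin f_n=x_n$, we get

$$\xi(z')=\varepsilon\,[G_n+(x_n-G_n)-x_n]=0,\qquad \zeta(z')=-[x_n+(G_{n-1}-x_n)-G_{n-1}]=0.$$

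Using $z=-z''$, the identity $\sin f_n-t_n\cos f_n=t_n$, and Eq (7), we get

$$\xi(z)=\frac{2x_n-\kappa G_n}{p_n}+(1+\varepsilon)t_n,\qquad \zeta(z)=\frac{\kappa G_{n-1}+2\varepsilon x_n}{p_{n-1}}-(1+\varepsilon)t_n.$$

So $\xi(z)=\varepsilon\zeta(z)$ is exactly Eq (8). This proves the claim.

On each side, $s(v)=\int_\tau^v\sin(v-v')\,d(\mathcal Ls)(v')$. By the claim, each block contributes only on its own interval. Thus $s$ vanishes on $-\sigma_nA_n$ and on $\sigma_nB_n$ for all $n\ge0$, and hence on the support of $\nu$.

A function with $\mathcal Lf\le0$ on an interval shorter than $\pi$ is nonnegative if it is nonnegative at both ends. Hence the contribution of $\eta$ is nonnegative. The contribution of $\xi-\varepsilon\zeta$ is nonnegative on $[u_0,u_2]$ because $\xi\ge0$. It vanishes at $u_3$, so the same principle makes it nonnegative on $[u_2,u_3]$. The last block gives a nonnegative increasing function. This proves the assertions about $s$.

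Now use $k(u)=(s(u)-\varepsilon s(-u))/(1-\varepsilon^2)$. At the left end of $B_0$, the function $k$ vanishes on both sides. Its outgoing slopes have absolute value at most

$$\frac{\kappa G_0}{\varepsilon p_0(1-\varepsilon^2)}\le1.1d.$$

On side $-\sigma_0$, the rest of the window has length at most $3d$, and $|\mathcal Lk|\le1.1$ there. On side $\sigma_0$, it has length at most $4d$, and $|\mathcal Lk|\le0.64$. Therefore $|k'|\le4.4d<0.07$ and $|k|\le10d^2<0.003$ at the ends. ∎

Define

$$a=\frac{R+k(-U_-)}{2\ell(-U_-)},\qquad h_+=R+k(U_+)-a\bigl(2\ell(U_+)-\sin2\varphi\bigr),$$

$$m=(h_+-\cos2\varphi)\cot\varphi,\qquad H=1-m\tan\varphi,\qquad E=(a,0),\qquad V=(m,H).$$

Let $\bar E,\bar V$ be the mirror images of $E,V$ in the vertical axis. Put

$$h(\theta)=\begin{cases}E\cdot n(\theta),&-\pi/2\le\theta\le\theta_-,\\ a\cos\theta+R-2a\ell(u)+k(u),&\theta=\beta/2+u\in[\theta_-,\theta_+],\\ V\cdot n(\theta),&\theta_+\le\theta\le\pi/2,\end{cases} \tag{15}$$

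and extend $h$ by $h(\pi-\theta)=h(\theta)$. Since $\theta_+=\pi/2-2\varphi$, the choices of $a$ and $m$ make $h$ continuous.

**Lemma 5 (Convexity).** *We have $a\in[0.43,0.446]$ and $m\in[0.21,0.31]$. The jumps of $h'$ at $\theta_\pm$ exceed $0.02$, and $h$ is the support function of a convex body $K$.*

*Proof.* At the ends of the window, $R+k\in[0.624,0.634]$. Also $\ell(-U_-)\in[0.711,0.724]$. This gives the range of $a$. Eq (6) then gives $h_+\in[0.589,0.626]$. The range of $m$ follows from $\cos2\varphi\in[0.438,0.454]$ and $\cot\varphi\in[1.6,1.632]$.

The jump at $\theta_-$ is

$$-2a\ell'(-U_-)+k'(-U_-)\ge0.86\cdot0.528-0.07>0.38.$$

At $\theta_+$, the right derivative of $h$ is $\sin2\varphi-m=(1-h_+)\cot\varphi\ge0.598$. The left derivative is

$$a\bigl(-2\ell'(U_+)-\cos2\varphi\bigr)+k'(U_+)\le0.446\,(1.574-0.438)+0.07<0.577.$$

So $\mathcal Lh$ consists of the shifted measure $\rho$, these two positive jumps, their mirror images, and atoms $2m$ at $\pi/2$ and $2a$ at $-\pi/2$. It is nonnegative. ∎

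**The path $\Gamma$ is the boundary of $K$ with the open bottom edge from $\bar E$ to $E$ removed.**

### 2.4 Derivation of formula for dual body

For a continuous $2\pi$-periodic function $f$, define

$$I(f)=\sin2\varphi\left[F_f^+(-\tfrac\pi2)+F_f^-(-\tfrac\pi2)\right]+\int\nu(u)\left[F_f^+(\tfrac\beta2+u)+F_f^-(\pi-\tfrac\beta2-u)\right]du. \tag{16}$$

By Eqs (3) and (13), $I(f)\ge L$ whenever $f$ is the support function of an escape path. The functional $I$ is integration against a positive measure that annihilates sinusoids and is invariant under $\theta\mapsto\pi-\theta$. This measure is $S_M$ for a convex body $M$ with a vertical axis of symmetry. Place the midpoint of the bottom edge of $M$ at the origin, so that $h_M(-\pi/2)=0$.

Let $Z$ consist of $\pi/2$, the angles $\beta/2+u$ with $u$ in the window and $g(u)=0$, and the images of these angles under $\theta\mapsto\pi-\theta$.

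**Lemma 6 (Dual body).** *We have $h_M\le1$, with equality exactly on $Z$.*

*Proof.* The bottom edge of $M$ ends at $(\sin2\varphi,0)$. On $(-\pi/2,\pi/2)$, the measure $S_M$ has three parts, in increasing order of the normal:

1. the mass $\varepsilon'\nu(u)\,du$ at the normals $-\alpha-\beta/2-u\in(-\pi/2,0)$;
2. the density $\nu(u)+\varepsilon\nu(-u)$ at $\beta/2+u\in[\theta_-,\theta_+]$;
3. the atoms $\varepsilon'\sin2\varphi$ at $\pi/2-\alpha$ and $\varepsilon\sin2\varphi$ at $\pi/2-\beta$.

The top of $M$ is a single point on the axis. By Eqs (2) and (12), its height is

$$\int_{-\pi/2}^{\pi/2}\cos\theta\,dS_M=\sin2\varphi\tan\varphi+2\int\nu(u)\cos(\beta/2+u)\,du=1.$$

The edges in part 3 have total displacement $\sin2\varphi\,(-1,\tan\varphi)$. They therefore start at $(\sin2\varphi,\cos2\varphi)=n(\theta_+)$. Their common point is $(0,1)+\varepsilon\sin2\varphi\,(\cos\beta,-\sin\beta)$. It lies in the open unit disk, because $\varepsilon\sin2\varphi<2\sin\beta$. Hence $h_M<1$ on $(\theta_+,\pi/2)$.

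At $\theta_+$ we have $h_M=1$ and $h_M'=0$. By part 2 and Eq (11), the functions $1-h_M(\beta/2+u)$ and $g(u)$ solve the same equation with the same data at $U_+$. So they agree on the window. In particular, $n(\theta_-)$ is the boundary point of $M$ with normal $\theta_-$.

Part 1 joins $(\sin2\varphi,0)$ to $n(\theta_-)$, and both coordinates increase along it. It therefore lies in the open unit disk, except for its last point. Hence $h_M<1$ on $[-\pi/2,\theta_-)$. Symmetry completes the proof. ∎

### 2.5 Proof of escape, optimality, and uniqueness

**Lemma 7 (Escape).** *The path $\Gamma$ is an escape path, and $I(h)=|\Gamma|=L$.*

*Proof.* Since $F_h^\pm(\pi-\theta)=F_h^\mp(\theta)$, it suffices to take $|\theta|\le\pi/2$. By symmetry, each constraint has the form

$$h(\theta)+\varepsilon_1h(\beta_1-\theta)+\varepsilon_2h(-\beta_2-\theta)\ge1.$$

For $F^+$, the pairs $(\beta_1,\varepsilon_1)$ and $(\beta_2,\varepsilon_2)$ are $(\beta,\varepsilon)$ and $(\alpha,\varepsilon')$. For $F^-$ they are exchanged.

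*Angles $0\le\theta\le58^\circ$.* Let $y(\theta)=h(\theta)-a\cos\theta$, the support function of $K-E$. It vanishes on $[-\pi/2,\theta_-]$. By Eq (2),

$$F_h^+=2a\cos\theta+y(\theta)+\varepsilon y(\beta-\theta),\qquad F_h^-=2a\cos\theta+y(\theta)+\varepsilon'y(\alpha-\theta).$$

We have $\sin\alpha\;n(\beta-\theta)=\sin\beta\;n(\alpha-\theta)+\sin(\alpha-\beta)\,n(-\theta)$ and $y(-\theta)=0$. Sublinearity of support functions therefore gives $F_h^-\ge F_h^+$.

For $|u|\le U-d$, Eq (15) gives

$$F_h^+(\beta/2+u)=1+s(u)\ge1. \tag{17}$$

In the interior of $\pm C_0$ we have $\mathcal L(F_h^+-1)=-1$. At $|u|=U-d$, the derivative jumps by at least $0.02\varepsilon>t_0$. So at distance $v\le d$ beyond this point, Lemma 4 gives

$$F_h^+-1\ge t_0\sin v-(1-\cos v)\ge0.$$

On $[0,\beta/2-U]$ and on $[\beta/2+U,58^\circ]$, the function $F_h^+$ is a sinusoid. A sinusoid that is at least $1$ at both ends of an interval shorter than $\pi$ is at least $1$ throughout. The required bounds at $0$ and $58^\circ$ are in Table 3.

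*Other angles.* For any $X_1,X_2,X_3\in K$, the left side of the constraint is at least the sinusoid

$$X_1\cdot n(\theta)+\varepsilon_1X_2\cdot n(\beta_1-\theta)+\varepsilon_2X_3\cdot n(-\beta_2-\theta).$$

We choose the points as follows.

| Interval | $(X_1,X_2,X_3)$ | Lower bounds at the two ends |
|---|---|---|
| $[-90^\circ,\ \beta_1-90^\circ]$ | $(E,\bar V,V)$ | $1,\ \ 1.05$ |
| $[\beta_1-90^\circ,\ -45^\circ]$ | $(E,V,V)$ | $1.05,\ \ 1.05$ |
| $[-45^\circ,\ 0]$ | $(E,V,E)$ | $1.04,\ \ 1.01$ |
| $[58^\circ,\ 90^\circ]$ | $(V,E,\bar E)$ | $1.06,\ \ 1.06$ |

*Table 3: The constraints away from the window.*

The first value is exactly $H+m\tan\varphi=1$. The others follow from $a\ge0.43$, $0.21\le m\le0.31$, $H\ge1-0.625m$, and these lower bounds:

$$\begin{aligned}
\theta=\beta_1-90^\circ:&\quad 0.522a+0.583\,(0.891m+1.438H),\\
\theta=-45^\circ,\ X_3=V:&\quad 0.707a+0.583\cdot1.196\,(m+H),\\
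\theta=-45^\circ,\ X_3=E:&\quad 0.707a+0.583\,(0.224m+0.972H+0.972a),\\
\theta=0:&\quad a+0.583\,(0.848m+0.522H+0.848a),\\
\theta=58^\circ:&\quad 0.529m+0.848H+0.583\cdot0.894a-0.003,\\
\theta=90^\circ:&\quad H+0.612a.
\end{aligned}$$

Thus $\Gamma$ escapes.

We have $F_h^\pm(-\pi/2)=H+m\tan\varphi=1$. Together with Eq (17) and Lemma 4, this gives $I(h)=L$. Apart from its atom at $-\pi/2$, the measure $S_K$ is carried by $Z$. Therefore

$$|\Gamma|=\int h_M\,dS_K=\int h\,dS_M=I(h)=L.\qquad∎$$

**Lemma 8 (Lower bound for polygonal chains).** *Let $\Pi$ be a simple polygonal escape path with $|\Pi|<2.3$, whose vertices are distinct extreme points of its hull. After a rigid motion, $\Pi$ lies in the upper half-plane and has a subpath that bounds a convex polygon $K_0$ together with a segment of the horizontal axis. If $b$ is the length of the rest of $\Pi$, then*

$$|\Pi|\ \ge\ I(h_\Pi)+\frac b2+\int_{\theta\ne-\pi/2}(1-h_M)\,dS_{K_0}. \tag{18}$$

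*Proof.* The base of $T$ is longer than $3$, so $\Pi$ is not a segment.

Consider the set of $\theta$ for which every vertex maximizing $x\cdot n(\theta)$ is visited before every vertex minimizing it. This set and its translate by $\pi$ are open and disjoint, so they do not cover the circle. At an uncovered angle, one support line contains two vertices $X_1,X_3$, and the opposite line contains a vertex $X_2$ visited between them.

Make the first line the horizontal axis, with $\Pi$ above it, and let $W$ be the height of $X_2$. The subpath from $X_1$ to $X_3$ and the hull edge $X_3X_1$ form a simple closed polygon with vertices in convex position. This polygon is convex; call it $K_0$. Call the two remaining parts of $\Pi$ the *tails*.

*Step 1: $h_\Pi=h_{K_0}$ at the normals $\pi/2\pm\alpha$ and $\pi/2\pm\beta$.* Suppose not. Then one of $F^\pm(-\pi/2)$ has its two upper supports attained at vertices $Y=(x,y)$ and $Y'=(x',y')$, at least one of which is on a tail. After reversing the path and renaming if necessary, $Y$ comes before $X_1,X_2,X_3$ and no later than $Y'$. By Eqs (2) and (3),

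$$|x-x'|+(y+y')\cot\beta\ge2\cot\varphi .$$

Hence

$$0.72\,|x-x'|+1.19\,(y+y')\ge2.304.$$

Let $v_1$ be the vertical variation of $\Pi$ between $Y$ and $Y'$, and let $v_2$ be the vertical variation after $Y'$. Since $0.72^2+0.69^2<1$,

$$|\Pi|\ge0.72\,|x-x'|+0.69v_1+v_2.$$

If $Y'$ comes after $X_3$, then $v_1\ge y+2W+y'\ge2(y+y')$. Otherwise $v_1+v_2\ge y+2W$ and $v_2\ge y'$, so

$$0.69v_1+v_2\ge0.69y+1.38W+0.31y'\ge1.19\,(y+y').$$

In both cases $|\Pi|\ge2.304$, a contradiction.

*Step 2: the tails.* By Step 1, the first term of Eq (16) is the same for $\Pi$ and $K_0$. Orient each tail edge $e$ away from $K_0$ along the path. Then

$$h_\Pi(\theta)\le h_{K_0}(\theta)+\sum_e\,(e\cdot n(\theta))_+.$$

In each $F^\pm$, the three weighted projections of $e$ sum to zero, and each has absolute value at most $|e|$. So their positive parts sum to at most $|e|$. By Eq (14),

$$I(h_\Pi)\le I(h_{K_0})+2b\int\nu\le I(h_{K_0})+\frac b2.$$

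Finally, symmetry of mixed area and $h_M(-\pi/2)=0$ give

$$I(h_{K_0})=\int h_M\,dS_{K_0}=|\Pi|-b-\int_{\theta\ne-\pi/2}(1-h_M)\,dS_{K_0}.$$

Combining the last two formulas proves Eq (18). ∎

**Lemma 9 (Rigidity).** *Let $K'$ be a convex body whose support function satisfies Eq (3) and $I(h_{K'})=L$. If $S_{K'}$ is carried by $Z\cup\{-\pi/2\}$, then $K'$ is a translate of $K$.*

*Proof.* Put $D=h_{K'}-h$. Then $\mathcal LD$ is carried by $Z\cup\{-\pi/2\}$. All constraints with positive weight in Eq (16) are equalities for both bodies, so the corresponding values of $F_D^\pm$ vanish. These conditions are linear and invariant under reflection. We may therefore treat the even and odd parts of $D$ separately, and assume $D(\pi-\theta)=\chi D(\theta)$ with $\chi=\pm1$.

For $|u|\le U$, put $\omega(u)=\mathcal LD(\beta/2+u)$ and $r(u)=F_D^+(\beta/2+u)$. The third term of $r$ is a sinusoid, so

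$$\mathcal Lr=\omega(u)+\chi\varepsilon\,\omega(-u).$$

We know that $r=0$ on the support of $\nu$, and that $\omega=0$ in the interior of each $\sigma_nJ_n$.

Since $\varepsilon<1$, we get $\omega=0$ on $(-\tau,\tau)$. In the interior of $A_n$ or $B_n$, the measure $\omega$ vanishes on side $\sigma_n$, and $r$ vanishes on one of the two sides. So $\omega$ vanishes on both sides. Inside the window, $\omega$ therefore consists of atoms at $\pm\tau$ and at the positions of the atoms in Table 2.

Two atoms at a positive distance less than $\pi$ annihilate sinusoids only if both are zero. Let $n\ge1$.

- On side $\sigma_n$, the function $r$ vanishes on $B_n$ and on $A_{n-1}$. Hence the two atoms at the ends of $C_n$ are zero.
- On side $-\sigma_n$, it vanishes on $A_n$ and on $B_{n-1}$. Hence the two remaining atoms between these intervals, at the left ends of $B_n$ and $B_{n-1}$, are zero.

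It follows that $r=0$ for $|u|\le U-d$. When $d>0$, this also removes the atoms at $\pm\tau$. So $D$ is a sinusoid on each of the three intervals in Eq (15). We are free to subtract a sinusoid from $D$.

Suppose $\chi=1$. Subtract a multiple of $\sin\theta$ so that $D=a'\cos\theta$ on the first interval. The equation $r=0$ gives $D=a'\cos\theta-2a'\ell(u)$ on the second. Continuity at $\theta_-$ forces $a'=0$. On the third interval, $D=v\cdot n(\theta)$ with $v\cdot n(\theta_+)=0$ and $v\cdot(\tan\varphi,1)=F_D^+(-\pi/2)=0$. These two directions are independent, so $v=0$.

Suppose $\chi=-1$. Then $D(\pm\pi/2)=0$. Subtract a multiple of $\cos\theta$ so that $D=0$ on the first interval. The equation $r=0$ reads $D(\beta/2+u)=\varepsilon D(\beta/2-u)$, so $D=0$ on the second. On the third, $D$ vanishes at both ends and hence throughout.

Thus the original difference is a sinusoid, which corresponds to a translation. ∎

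**Proof of Theorem 1.** By Lemma 7, it suffices to show that an escape path $\gamma$ with $|\gamma|\le L$ is congruent to $\Gamma$.

The hull $K'$ of $\gamma$ has interior points, since a segment of length $L$ fits inside $T$. The extreme points of $K'$ form a closed subset of $\gamma$. Let $\gamma_0$ be the subpath between the first and last visits to this set. It has the same hull. Its endpoints are distinct, because integrating Eq (3) gives

$$\operatorname{per}K'\ge\frac{2\pi}{1+\varepsilon+\varepsilon'}>2.8>L.$$

Choose finite sets of extreme points that contain both endpoints and whose hulls converge to $K'$. Through the $j$-th set, take a shortest polygonal path that visits each point once and has the endpoints of $\gamma_0$. Its length is at most $|\gamma_0|$. It is simple: if two edges crossed, reversing the part between them would shorten the path and keep its endpoints.

Dilate these paths about an interior point of $K'$, by factors tending to $1$, so that their hulls contain $K'$. This gives escape paths $\Pi_j$ with $\limsup|\Pi_j|\le|\gamma_0|\le L$. Lemma 8 applies for large $j$.

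In Eq (18), the first term on the right is at least $L$, and the other two are nonnegative by Lemma 6. Hence $|\gamma_0|=|\gamma|=L$, which proves optimality. Moreover, the first term tends to $L$ and the other two tend to zero.

Normalize the horizontal translations and pass to a subsequence along which the rigid motions of Lemma 8 converge. Apply the limiting motion to $\gamma$. The tail lengths tend to zero, so the polygons $K_0$ converge to $K'$, and the ends of their bottom edges converge to the endpoints of $\gamma$.

We obtain $I(h_{K'})=L$. The measures $S_{K_0}$ converge weakly to $S_{K'}$. The function $(1-h_M)\mathbf 1_{\theta\ne-\pi/2}$ is nonnegative and lower semicontinuous, so its integral against $S_{K'}$ is zero. By Lemmas 6 and 9, $K'$ is a translate of $K$.

The perimeter of $K_0$ is $|\Pi_j|-b$ plus the length of its bottom edge. In the limit, $\gamma$ and the chord joining its endpoints form a closed curve of length $\operatorname{per}K'$. This curve runs once around the boundary. The chord lies on the bottom support line and has length $\operatorname{per}K-L=2a$, so it is the whole bottom edge. Thus $\gamma$ is congruent to $\Gamma$.

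If $d=0$, then $\Gamma$ consists of the top segment and, on each side, a segment, an arc and a segment. If $d>0$, Table 2 supplies infinitely many segments and arcs. Each interval $\beta/2+\sigma_nJ_n$ is a gap in the support of $S_K$ with atoms at both ends. It gives a corner of exterior angle $|J_n|>0$. These corners and their mirror images accumulate at the ends of the two arcs of radius $R$.

Finally, let $P=\lim P_n$. Table 1 and Lemma 3 give

$$\frac{|J_n|}{w_n}\longrightarrow q+\frac{P-q}{\kappa}+\frac{\varepsilon(P+1)}{\kappa}+1.$$

Hence $|J_{n+1}|/|J_n|\to q$. ∎

### 2.6 Extend to worm covers and nearby forests

**Corollary 10 (Smallest cover and critical worm).** *Under (1), $L^{-1}T$ is the smallest triangle similar to $T$ that contains a congruent copy of every unit arc. Up to congruence, $L^{-1}\Gamma$ is the only unit arc that cannot be placed in its interior.*

*Proof.* The second statement is Theorem 1 after scaling. The arc $L^{-1}\Gamma$ fits in the closed triangle because $F_h^+(-\pi/2)=1$. A smaller similar triangle fits in the interior of $L^{-1}T$, so it cannot contain this arc. ∎

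**Corollary 11 (Nearby forests).** *Let $T$ satisfy (1) but not Eq (4), and let $N$ be any integer. For every convex forest sufficiently close to $T$ in the Hausdorff metric, no shortest escape path is a union of at most $N$ segments and circular arcs. If $T$ is isosceles, this also holds when reflections are forbidden.*

*Proof.* Suppose that convex forests $\Omega_j\to T$ have shortest escape paths $\gamma_j$ with at most $N$ pieces. With the origin inside $T$, there are $\lambda_j\to1$ such that $\lambda_j^{-1}T\subset\Omega_j\subset\lambda_jT$. Then $\lambda_j\gamma_j$ escapes $T$, and $|\gamma_j|\le\lambda_jL$.

After translation and constant-speed parametrization, a subsequence converges uniformly. The limit satisfies Eq (3) and has length at most $L$, so it is congruent to $\Gamma$. It is also a union of at most $N$ segments, circular arcs and points. This is impossible, because $\Gamma$ contains segments in infinitely many directions. ∎

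## 3 Results for isosceles triangles

For $\alpha=\beta$, we have $\varphi=\beta$ and $\varepsilon=1/(2c)$, where $c=\cos\beta$. Eq (4) becomes

$$16c^4+4c^3-14c^2-2c+1=0.$$

The left side increases on $[\cos32^\circ,\cos31.5^\circ]$. It is negative at the left end and positive at the right end. So exactly one base angle $\beta_*\approx31.757^\circ$ in this range has a seven-piece solution. Every other base angle in the range has a solution with infinitely many corners, whether or not reflections are allowed.

| Base angle | $U_+$ | $U_-$ | $L$ | Number of pieces |
|---|---|---|---|---|
| $31.5^\circ$ | $11.25^\circ$ | $10.48^\circ$ | $2.260$ | infinite |
| $\beta_*$ | $10.61^\circ$ | $10.61^\circ$ | $2.256$ | $7$ |
| $32^\circ$ | $10^\circ$ | $10.73^\circ$ | $2.253$ | infinite |

*Table 4: Isosceles triangles of altitude 1. The values are rounded and are not used in the proofs.*

For the $32^\circ$–$32^\circ$–$116^\circ$ triangle, the three radii are $R\approx0.629$, $1$ and $1/\varepsilon\approx1.696$. The last two are the altitudes of the triangle. The limiting ratio is $q\approx0.112$, and the first corner angles $|J_n|$ are about

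$$3.9^\circ,\qquad0.44^\circ,\qquad0.049^\circ,\qquad0.0055^\circ.$$

Only the first two exceed the angular step of $0.25^\circ$ used in [5].

For a scalene triangle with reflections forbidden, our results give only Corollary 11. We do not know whether the number of pieces can be infinite in that setting.
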